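# Why do stable problems have fast rates? A short proof of the Duan–Wainwright theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan and Wainwright showed that in a stable Markov decision process, the value gap of a greedy policy is quadratic in the Bellman residuals. We give a short, self-contained proof of this theorem, with the same constant, the same neighborhood and general semi-norms. The proof compares the estimate with the true $Q$-function of its own greedy policy. All expectations are then taken under the optimal policy, and a one-line induction replaces the comparison of occupation measures at the center of the original argument.

## 1 Introduction

Many methods in reinforcement learning (RL) estimate the optimal $Q$-function and then act greedily. For an estimate with Bellman residuals of size $\varepsilon$, classical arguments bound the resulting loss in value by a multiple of $\varepsilon$. Duan and Wainwright [4, Theorem 1] identified two stability conditions, natural for continuous state-action spaces, under which the loss is of order $\varepsilon^2$. This deterministic result underlies their $1/n$ rate for off-line RL and their logarithmic regret bound for on-line RL. Here we show that it has an elementary proof.

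### 1.1 An illustrative example: a single decision

Suppose that $a^\star$ maximizes a reward $q$, and that $\widehat a$ maximizes an estimate $\widehat f$. In terms of the error $u=q-\widehat f$, we have
$$
q(a^\star)-q(\widehat a)\;\le\;u(a^\star)-u(\widehat a).
$$
The right-hand side is the change in a small function under a small change of action, so we expect it to be of second order. For instance, if $q(a)=-a^2/2$ and $\widehat f(a)=q(a)+\varepsilon a$, then it equals $\varepsilon^2$.

Our proof applies this inequality at every stage, with $q$ equal to the $Q$-function of the greedy policy.

### 1.2 Contributions

**A shorter proof:** The original proof starts from a telescope inequality [4, Appendix G.3] and re-expands it along trajectories of the greedy policy [4, Lemma 2]. It must then transfer the result to trajectories of the optimal policy [4, Lemma 3]. The transfer uses five families of suprema over the function class, a second expansion of the occupation measures, and a self-bounding inequality for a weighted double sum.

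We use none of these three results. In their place are one telescoping sum and the induction (9), which bounds a single function at each stage.

**Arbitrary function classes:** The original framework implicitly uses a closure property of the function class, which is automatic for convex classes. As a supplement, we show that for the occupation norm this property can be dropped at the price of halving the neighborhood.

### 1.3 Related work

**Performance difference arguments:** Our first step is the performance difference identity of Kakade and Langford [7], which we reprove. We use the form that follows the comparator first and the learned policy afterwards, as in policy search by dynamic programming [1]. Combining it with greediness is familiar from Bellman residual bounds for discounted problems; see Munos [9] and Scherrer [10].

From Duan and Wainwright [4] we take the hypotheses, the idea of absorbing higher-order terms into a factor of two, and the short recursion (11). Our contribution is to carry out the absorption on the policy evaluation error, in equations (8) and (9).

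**Other fast rates in RL:** Fast rates are known under action-gap and margin conditions [5, 6], and for linear quadratic control [8]. For continuous actions, Wang, Blanchet and Glynn [11] obtain them from growth, margin and concentrability conditions. Blanchet, Hao and Xu [2] obtain them for discretized diffusions from derivative bounds on the residuals. These last two papers expand the value gap under the learned policy, and their hypotheses differ from those considered here. We know of no earlier proof of the Duan–Wainwright theorem other than the original one.

## 2 Fast rates under stability

Section 2.1 fixes notation, Section 2.2 states the theorem, and Section 2.3 explains the idea of the proof.

### 2.1 Markov decision processes and greedy policies

Consider a Markov decision process with horizon $H$, rewards $r_h$, transition kernels $\mathcal P_h$ and a fixed initial distribution. A policy $\pi=(\pi_1,\dots,\pi_H)$ has value $J(\pi)=\mathbb E_\pi[\sum_{h=1}^H r_h(S_h,A_h)]$. For a randomized policy, $g(s,\pi_h(s))$ denotes the average of $g(s,\cdot)$ under $\pi_h(\cdot\mid s)$. As usual, we assume that greedy policies exist and that the expectations below are finite.

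With $S'\sim\mathcal P_h(\cdot\mid s,a)$, define
$$
(\mathcal P^\pi_h g)(s,a)=\mathbb E\big[g(S',\pi_{h+1}(S'))\big],\qquad
\mathcal T^\pi_h g=r_h+\mathcal P^\pi_h g,
$$
$$
(\mathcal T^\star_h g)(s,a)=r_h(s,a)+\mathbb E\big[\max_{a'}g(S',a')\big].
$$
The $Q$-function of $\pi$ and the optimal $Q$-function satisfy
$$
f^\pi_h=\mathcal T^\pi_h f^\pi_{h+1},\qquad f^\star_h=\mathcal T^\star_h f^\star_{h+1},\qquad f^\pi_H=f^\star_H=r_H .
$$
Let $\pi^\star$ be greedy for $f^\star$. We write $\mathcal P^\star_h=\mathcal P^{\pi^\star}_h$ and $\mathcal P^\star_{h,k}=\mathcal P^\star_h\cdots\mathcal P^\star_{k-1}$, where $\mathcal P^\star_{h,h}$ is the identity.

Fix a function class $\mathscr F$ containing $r_H$, and let $\partial\mathscr F=\mathscr F-\mathscr F$. An *estimate* is a sequence $\widehat f\in\mathscr F^H$ with $\widehat f_H=r_H$. The class is assumed to be *complete*: $\mathcal T^\pi_h\mathscr F\subseteq\mathscr F$ whenever $\pi$ is greedy for a member of $\mathscr F^H$. Taking $\pi$ greedy for $(g,\dots,g)$ shows that $\mathcal T^\star_hg\in\mathscr F$ for each $g\in\mathscr F$. Hence $\mathscr F^H$ contains $f^\star$, as well as $f^\pi$ for every such greedy policy $\pi$.

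### 2.2 Stability conditions and the main theorem

We work in the general framework of [4, Appendix A]. Our Appendix A records the conventions that are implicit there.

**Norms and neighborhood:** Let $\|\cdot\|_h$ be semi-norms with $\|f^\star_h\|_h>0$, and let $b\ge1$ satisfy
$$
\|\mathcal P^\star_{h,k}\,g\|_h\le b\,\|g\|_k\qquad\text{for } g\in\partial\mathscr F \text{ and } h\le k. \tag{1}
$$
The main example is the *occupation norm* $\|g\|_h^2=\mathbb E_{\pi^\star}[g^2(S_h,A_h)]$. For this norm, Jensen's inequality gives (1) with $b=1$ for every function $g$.

Let $d_h$ be pseudo-metrics that are *compatible* with the semi-norms. This means that if $\pi$ is greedy for an estimate $f$, then $\mathcal P^\pi_h-\mathcal P^\star_h$ maps $\partial\mathscr F$ into itself, and
$$
\|(\mathcal P^\pi_h-\mathcal P^\star_h)\,g\|_h\le d_{h+1}(f_{h+1},f^\star_{h+1})\,\|g\|_{h+1}\qquad\text{for } g\in\partial\mathscr F. \tag{2}
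$$
The neighborhood $\mathcal N$ consists of the estimates $f$ with $d_h(f_h,f^\star_h)\le\rho_h$ for all $h$. The radii can be any positive numbers such that
$$
\rho_h\le\frac1{2b\,(H-h+1)}. \tag{3}
$$

**Bellman stability:** For every $f\in\mathcal N$ and $h\le H-1$,
$$
\|\mathcal T^\star_hf_{h+1}-\mathcal T^\star_hf^\star_{h+1}\|_h\le\kappa^\star_h\,\|f_{h+1}-f^\star_{h+1}\|_{h+1}. \tag{Stb-T}
$$
We set $\kappa_{h,k}(\mathcal T^\star)=\kappa^\star_h\cdots\kappa^\star_{k-1}$, the empty product being $1$.

**Occupation measure stability:** The effect of switching between $\pi^\star$ and $\pi$ at stage $h$ is measured by the linear functional
$$
L^\pi_h(g)=\mathbb E_{\pi^\star}\big[g(S_h,\pi^\star_h(S_h))-g(S_h,\pi_h(S_h))\big].
$$
For every $f\in\mathcal N$ with greedy policy $\pi$, every $g\in\partial\mathscr F$ and all $h\le k\le H-1$, we require
$$
\big|L^\pi_h(\mathcal P^\star_{h,k}\,g)\big|\le\kappa_{h,k}(\pi^\star)\,\frac{\|f_h-f^\star_h\|_h}{\|f^\star_h\|_h}\,\|g\|_k. \tag{Stb-ξ}
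$$

Finally, an estimate $\widehat f$ has *$\boldsymbol\varepsilon$-bounded Bellman residuals* if
$$
\|\mathcal T^\star_h\widehat f_{h+1}-\widehat f_h\|_h\le\varepsilon_h\qquad\text{for } h\le H-1, \tag{4}
$$
where the sequence $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_{H-1},\varepsilon_H=0)$ satisfies the regularity condition
$$
\frac1{H-h}\sum_{k=h+1}^{H}\varepsilon_k\le\varepsilon_h\qquad\text{for } h\le H-1. \tag{5}
$$

**Theorem 1** (Duan and Wainwright [4]). *Under the conditions above, let $\widehat f\in\mathcal N$ have $\boldsymbol\varepsilon$-bounded Bellman residuals. Then its greedy policy $\widehat\pi$ satisfies*
$$
J(\pi^\star)-J(\widehat\pi)\le2\sum_{h=1}^{H-1}\frac1{\|f^\star_h\|_h}
\bigg\{\sum_{k=h}^{H-1}\kappa_{h,k}(\pi^\star)\,\varepsilon_k\bigg\}
\bigg\{\sum_{k=h}^{H-1}\kappa_{h,k}(\mathcal T^\star)\,\varepsilon_k\bigg\}. \tag{6}
$$

The proof is in Section 4.1.

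### 2.3 Intuition for the proof

One can pass between $\widehat\pi$ and $\pi^\star$ by switching one stage at a time, in either of two natural orders. Condition (Stb-ξ) controls a switch at stage $h$ when $\pi^\star$ is used both before and after that stage. Each order therefore leaves one mismatch to repair.

The original proof expands a telescope inequality of the type in [3, 12], using $\widehat\pi$ *before* the switch. The mismatch then lies in the distribution of $S_h$. It is controlled against all test functions, for every pair of stages.

We use $\widehat\pi$ *after* the switch. The distribution of $S_h$ is then already the right one, and the mismatch lies in a single function. We treat this function as an additional Bellman residual, and show that it obeys the same bound $\varepsilon_h$ as the true residual. The two residuals account for the factor $2$ in (6).

## 3 Consequences for the occupation norm

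The occupation norm is meaningful outside $\partial\mathscr F$, so one can ask whether $\mathcal P^\pi_h-\mathcal P^\star_h$ really needs to preserve this set. The following supplement shows that it does not. It plays no part in the proof of Theorem 1.

**Proposition 1.** *Let $\|\cdot\|_h$ be the occupation norms, let $\mathscr F$ be any complete class, and suppose that $\rho_h\le\frac1{4(H-h+1)}$. Then Theorem 1 holds without the requirement that $\mathcal P^\pi_h-\mathcal P^\star_h$ map $\partial\mathscr F$ into itself. Condition (Stb-T) may also be dropped if each $\kappa_{h,k}(\mathcal T^\star)$ in (6) is replaced by $4/3$.*

The proof is in Section 4.2.

## 4 Proofs

### 4.1 Proof of Theorem 1

Write $q=f^{\widehat\pi}$ and $L_h=L^{\widehat\pi}_h$, and define
$$
u_h=q_h-\widehat f_h,\qquad
e_h=\mathcal T^\star_h\widehat f_{h+1}-\widehat f_h,\qquad
w_h=(\mathcal P^{\widehat\pi}_h-\mathcal P^\star_h)\,u_{h+1}.
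$$
These functions lie in $\partial\mathscr F$, the first two by completeness and the third by compatibility. Also $u_H=0$.

**Step 1: From the value gap to the evaluation error.** Let $m_h=\mathbb E_{\pi^\star}[q_h(S_h,\widehat\pi_h(S_h))]$ and $m_{H+1}=0$, so that $m_1=J(\widehat\pi)$. The Bellman equation for $q$ gives $L_h(q_h)=\mathbb E_{\pi^\star}[r_h(S_h,A_h)]+m_{h+1}-m_h$. Greediness gives $L_h(\widehat f_h)\le0$. Summing over $h$, we obtain
$$
J(\pi^\star)-J(\widehat\pi)=\sum_{h=1}^HL_h(q_h)\le\sum_{h=1}^{H-1}L_h(u_h). \tag{7}
$$

**Step 2: The change of policy as a second residual.** By greediness, $\mathcal T^\star_h\widehat f_{h+1}=\mathcal T^{\widehat\pi}_h\widehat f_{h+1}$. Hence $u_h=e_h+\mathcal P^{\widehat\pi}_hu_{h+1}=e_h+w_h+\mathcal P^\star_hu_{h+1}$, which unrolls to
$$
u_h=\sum_{k=h}^{H-1}\mathcal P^\star_{h,k}\,(e_k+w_k). \tag{8}
$$
We claim that $\|w_h\|_h\le\varepsilon_h$ for all $h\le H-1$. This holds for $w_{H-1}=0$. If it holds at all stages after $h$, then
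$$
\|w_h\|_h\;\overset{(2)}{\le}\;\rho_{h+1}\,\|u_{h+1}\|_{h+1}
\;\overset{(1),(4),(8)}{\le}\;2b\,\rho_{h+1}\sum_{k=h+1}^{H-1}\varepsilon_k
\;\overset{(3),(5)}{\le}\;\varepsilon_h, \tag{9}
$$
so the claim follows by backward induction.

**Step 3: Applying stability.** Apply (Stb-ξ) to each $e_k$ and each $w_k$ in (8). This gives
$$
L_h(u_h)\le2\,\frac{\|\widehat f_h-f^\star_h\|_h}{\|f^\star_h\|_h}\sum_{k=h}^{H-1}\kappa_{h,k}(\pi^\star)\,\varepsilon_k. \tag{10}
$$
Next, $\widehat f_h-f^\star_h=-e_h+(\mathcal T^\star_h\widehat f_{h+1}-\mathcal T^\star_hf^\star_{h+1})$. Using (Stb-T) and iterating up to $\widehat f_H=f^\star_H$, we get
$$
\|\widehat f_h-f^\star_h\|_h\le\varepsilon_h+\kappa^\star_h\,\|\widehat f_{h+1}-f^\star_{h+1}\|_{h+1}\le\sum_{k=h}^{H-1}\kappa_{h,k}(\mathcal T^\star)\,\varepsilon_k. \tag{11}
$$
Substituting (10) and (11) into (7) proves (6). $\qquad\blacksquare$

### 4.2 Proof of Proposition 1

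Relations (7) and (8) remain valid, but $w_h$ may now lie outside $\partial\mathscr F$. Set $D_h=\mathcal P^{\widehat\pi}_h-\mathcal P^\star_h$, and split
$$
w_h=y_h-z_h,\qquad\text{where } y_h=D_hq_{h+1}\ \text{ and }\ z_h=D_h\widehat f_{h+1}.
$$
Both pieces lie in $\partial\mathscr F$ by completeness, since $D_hg=\mathcal T^{\widehat\pi}_hg-\mathcal T^{\pi^\star}_hg$.

For the occupation norm, (1) holds with $b=1$ for all functions. We can therefore repeat the induction (9), now with the hypothesis $\|w_k\|_k\le\varepsilon_k/3$:
$$
\|w_h\|_h\le\rho_{h+1}\|u_{h+1}\|_{h+1}\le\frac1{4(H-h)}\sum_{k=h+1}^{H-1}\frac43\,\varepsilon_k\le\frac{\varepsilon_h}3. \tag{12}
$$

Next let $v_h=f^\star_h-\widehat f_h\in\partial\mathscr F$, so that $v_H=0$ and $v_h=e_h-z_h+\mathcal P^\star_hv_{h+1}$. Greediness of the two policies gives $z_h\ge0$ and $D_hf^\star_{h+1}\le0$. Thus $0\le z_h\le-D_hv_{h+1}$ pointwise, and (2) yields $\|z_h\|_h\le\rho_{h+1}\|v_{h+1}\|_{h+1}$. The induction (12) now applies with $(v,-z)$ in place of $(u,w)$, and shows that
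$$
\|z_h\|_h\le\frac{\varepsilon_h}3\qquad\text{and}\qquad\|v_h\|_h\le\frac43\sum_{k=h}^{H-1}\varepsilon_k. \tag{13}
$$

It follows that $\|y_k\|_k\le2\varepsilon_k/3$, and so $\|e_k\|_k+\|y_k\|_k+\|z_k\|_k\le2\varepsilon_k$. Applying (Stb-ξ) to these three functions in (8) recovers (10). We conclude with (11) for the first assertion, and with (13) for the second. $\qquad\blacksquare$

## 5 Discussion

The quadratic bound rests on one fact: within the stability neighborhood, replacing $\widehat\pi$ by $\pi^\star$ in the evaluation equation at most doubles the bound on each Bellman residual. Since the constant and the radii are unchanged, our proof can be substituted for the original one in the off-line and on-line applications of [4].

Like the original, the proof relies on completeness, here to place the evaluation error and the residuals in $\partial\mathscr F$. Under mis-specification, the approximation error would enter (8) as a further residual. It would be interesting to know when its contribution to the value gap is also of second order.

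## Appendix A. Correspondence with the original statement

Section 2 makes four conventions explicit. Each is also used in the proof in [4].

**Terminal stage:** The condition $\widehat f_H=r_H$ is a hypothesis of [4, Lemma 2].

**Diagonal terms:** Conditions (1) and (Stb-ξ) are displayed in [4] for $h<k$. However, the conclusion contains $\kappa_{h,h}(\pi^\star)$, and the proof of [4, Lemma 3] uses both conditions with $k=h$. For (1), this amounts to taking $b\ge1$.

**Ratios:** Conditions (2) and (Stb-ξ) appear in [4] as suprema of ratios over functions of positive semi-norm. They are applied there with the denominators cleared and without excluding functions of semi-norm zero. We have stated them in that form.

**Domain of the semi-norms:** In [4, Appendix A], the semi-norms are defined on $\partial\mathscr F$ and evaluated at $(\mathcal P^\pi_h-\mathcal P^\star_h)g$. The bound $\Delta\beta\le\nu_1\nu_2$ in [4, Appendix B.2] also uses this function in a supremum over $\partial\mathscr F$. We have therefore included its membership in $\partial\mathscr F$ in the definition of compatibility.

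By homogeneity, membership up to a scalar factor is enough, and this holds for every convex complete class. Indeed, completeness expresses the function as $(g_1-g_2)-(g_3-g_4)$ with $g_i\in\mathscr F$, and this equals
$$
2\Big(\frac{g_1+g_4}2-\frac{g_2+g_3}2\Big)\in2\,\partial\mathscr F.
$$
The main text of [4] uses the occupation norm and asserts that some neighborhood exists. Proposition 1 proves that assertion for every complete class, with no membership requirement.
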